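\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^\top}
\newcommand{\calT}{\mathcal T}
\newcommand{\ebf}{\mathbf e}

\begin{document}
\title{Size-Independent Convergence Radius of the Parallel Inexact Levenberg-Marquardt Method on Planar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a cadastral map is refined, every point of the initial guess is slightly wrong. With $n$ unknowns the Euclidean distance to the solution is then of order $\sqrt n$, and the local theory of the Levenberg-Marquardt (LM) method does not apply. We ask how large an error per point the method tolerates as $n$ grows. For uniformly rigid networks of local measurements in the plane, we prove that the tolerance does not depend on $n$ if the damping parameter is halved at every iteration. This holds for the classical LM method and for the Parallel Inexact LM method with sufficiently many averaged inner iterations, for every partition into blocks. Residuals may be nonzero, solutions nonisolated, and the condition number may grow with $n$. Both the dimension and the damping matter: up to an arbitrarily small change in the exponent, the worst-case tolerance is $n^{-1/6}$ in three dimensions, and it is $n^{-1/4}$ for the Gauss-Newton method, even in the plane.

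\noindent Keywords: sparse nonlinear least squares; Levenberg-Marquardt method; radius of convergence; nearly separable problems; network adjustment; Korn inequality.
\end{abstract}

\section{Introduction}

Network adjustment and sensor localization ask for the positions $x_1,\dots,x_{\hat n}\in\R^d$ of a large set of points, given measurements that each involve a few nearby points. With $n=d\hat n$ and one residual $r_j$ per measurement, the task is
\begin{equation}\label{LS}
\min_{x\in\R^n}F(x),\qquad F(x)=\frac12\sum_{j=1}^m r_j(x)^2=\frac12\|R(x)\|^2 .
\end{equation}
Such problems can have spurious local minimizers \cite{CMRB}, so a good initial guess is needed. In cadastral applications it is the existing map.

Fodor, Jakoveti\'c, Kreji\'c and Malaspina \cite{PILM}, building on \cite{SLM}, introduced the Parallel Inexact Levenberg-Marquardt method (PILM) for very large instances of \eqref{LS}. Their local theorems require the initial guess to lie in a Euclidean ball of radius less than one. In their largest experiment, however, about $10^6$ coordinates carry initial errors of standard deviation one, so the initial error has norm about $10^3$. The method works nonetheless, with a damping parameter that starts large and is halved after each full step. This suggests a question: \emph{must a larger map be more accurate, point by point, for the method to converge?}

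A Euclidean ball of bounded radius accommodates only errors of size $O(n^{-1/2})$ at every point. This limits all the local results for LM under an error bound \cite{YF,DYF,BGS,SLM,PILM}. For pose graphs, Carlone \cite{Carlone} estimates the basin of the Gauss-Newton (GN) method in terms of graph-dependent quantities. The landscape results of \cite{CMRB} need no initial guess, but they assume that all pairwise distances are measured and they raise the dimension. The mesh independence principle \cite{ABPR,WSD} presupposes a function space in which Newton's method converges for a limiting problem. We know of no earlier size-independent tolerance for sparse networks whose conditioning deteriorates with their size.

We answer the question for networks that satisfy a discrete Korn inequality, such as triangulations with or without anchors. For a network of diameter of order $n^{1/d}$, convergence is guaranteed when $\|x^0-x^*\|_\infty$ is below a constant multiple of the following quantity.
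\begin{center}
\begin{tabular}{l|c|c|c}
 & $d=2$ & $d=3$ & any $d\ge2$\\ \hline
LM and PILM, halved damping & $1$ & $n^{-1/6}$ & $n^{1/d-1/2}$\\
GN (anchored, zero residual) & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/4}$
\end{tabular}
\end{center}
None of the negative exponents can be improved (Theorems \ref{thm:main}, \ref{thm:3d} and \ref{thm:GN}). In the plane, therefore, damping enlarges the worst-case radius by a power of $n$, at the price of $O(\log n)$ iterations. We also bound the required number of inner iterations in terms of the number of residuals that couple different blocks (Theorem \ref{thm:kappa}).

On the technical side, we view an LM step with damping $\mu$ as an implicit step of a diffusion that averages the error over distances $\mu^{-1/2}$. The time-stepping view is that of pseudo-transient continuation \cite{KK,Pollock}, and geometric damping is classical in iterated Tikhonov regularization \cite{HG}. As in \cite{MWCC}, the difficulty is to keep the iterates in a region described by a maximum norm. Our argument is deterministic and uses exponential weights in the manner of Combes and Thomas \cite{CT}. The special role of dimension two is known for linear elliptic operators with rough coefficients \cite{AMT,Davies}. Our counterexamples rest on a lattice version of the singular solutions of De Giorgi \cite{DG} and Sou\v cek \cite{Soucek}.

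Section \ref{sec:method} describes the networks and the method. Section \ref{sec:conv} contains the convergence analysis, and Section \ref{sec:sharp} the matching counterexamples.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_M^2=v\tr Mv$. For a vector indexed by points, edges or residuals, $\|v\|_\infty$ is the largest Euclidean norm of an entry. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the constant $\Lambda$ of the assumptions, and $a\simeq b$ means $ca\le b\le Ca$.

\section{Inexact LM method on a network}\label{sec:method}

Let $d\geq2$, and let $r_j$ depend only on the points in a set $V_j$. An \emph{edge} is a pair of distinct points in a common $V_j$. We orient the edges arbitrarily and let $\Delta v$ be the vector of the differences $v_i-v_{i'}$ along them. Fix a stationary point $x^*$ of $F$ and put
\[
D=\max\Big\{1,\max_{i,i'}\|x_i^*-x_{i'}^*\|\Big\},\qquad \sigma=\|R(x^*)\|_\infty,
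\]
\[
\Omega_\varepsilon=\{x:\|\Delta(x-x^*)\|_\infty\le\varepsilon\}.
\]
The first assumption says that measurements are local, the unit of length being the spacing of the points.

\begin{assumption}\label{A1}
Distinct points of $x^*$ are at distance at least $1/\Lambda$, edges have length at most $\Lambda$, and each point belongs to $V_j$ for at most $\Lambda$ indices $j$.
\end{assumption}

Let $J$ be the Jacobian of $R$, and put $g=J\tr R$ and $A=J\tr J$. Partition the points into blocks $I_1,\dots,I_K$. As in \cite{PILM}, write $A=P+B$, where $P$ is the block diagonal part, and let $\widehat E$ be the set of those $j$ for which $V_j$ meets several blocks. Put $\Gamma=\bigcup_{j\in\widehat E}V_j$. The rows and columns of $B$ vanish outside $\Gamma$. Let $\nu\le C$ be the largest number of blocks met by one $V_j$. Given $x$ and $\mu>0$, define
\[
M=A(x)+\mu I,\qquad Q=\nu(P(x)+\mu I),\qquad \kappa=\lambda_{\max}(M^{-1}Q).
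\]
The Cauchy-Schwarz inequality, applied to each row of $J$, gives $M\preceq Q$. The exact LM step is $\hat s=-M^{-1}g(x)$. An index $k$ means evaluation at $x^k$ and $\mu_k$.

\begin{alg}\label{alg}
\textbf{Parameters:} $\mu_0\ge1$, $\mu_{\min}\ge0$, $\{\ell_k\}\subset\mathbb N$. \textbf{Iteration $k$:}
\begin{enumerate}[1:]
\item set $\mu_k=\max\{2^{-k}\mu_0,\mu_{\min}\}$ and $y^0=0$;
\item for $l=0,\dots,\ell_k-1$ compute, in parallel over the blocks,
\[
y^{l+1}=\Big(1-\frac1\nu\Big)y^l-\frac1\nu(P_k+\mu_kI)^{-1}(g^k+B_ky^l);
\]
\item set $s^k=y^{\ell_k}$ and $x^{k+1}=x^k+s^k$.
\end{enumerate}
\end{alg}

\begin{remark}
This is PILM with full steps and with inner iterations averaged by the factor $1/\nu$, a standard device for partially separable functions \cite{RT}. Line 2 can be written as $y^{l+1}=y^l-Q_k^{-1}(M_ky^l+g^k)$. We allow $\ell_k=\infty$, which gives the classical LM method. Remark \ref{rem:orig} treats the line search and the unaveraged iterations of \cite{PILM}.
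\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Write $J_*=J(x^*)$ and $A_*=A(x^*)$, and let $x_c$ be the centroid of the points $x_i^*$. Throughout this section we assume \ref{A1} and the following two conditions.

\begin{assumption}\label{A2}
On $\Omega_{1/\Lambda}$ each $r_j$ is twice continuously differentiable, with first and second derivatives bounded by $\Lambda$. Each $r_j$ is affine or invariant under a common translation of all points.
\end{assumption}

\begin{assumption}\label{A3}
The network is of one of two kinds.
\begin{itemize}
\item \emph{Anchored.} We set $S=\{x^*\}$ and $\calT(x)=\{0\}$.
\item \emph{Free.} $R$ is invariant under proper rigid motions, and
\[
\textstyle\sum_i(x_i^*-x_c)(x_i^*-x_c)\tr\succeq\Lambda^{-1}\hat nD^2I.
\]
We let $S$ be the orbit of $x^*$ and $\calT(x)=\{(Zx_i+b)_i:Z=-Z\tr,\ b\in\R^d\}$.
\end{itemize}
In either case
\begin{equation}\label{korn}
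\|\Delta v\|^2+D^{-2}\|v\|^2\le\Lambda\|J_*v\|^2\qquad\text{for all }v\perp\calT(x^*).
\end{equation}
\end{assumption}

\begin{remark}\label{rem:ex}
Assumption \ref{A2} covers coordinate observations, distances, angles and signed point-line distances. If every point has a coordinate observation with weight bounded below, as in \cite{PILM}, then \eqref{korn} is immediate.

For an ill-conditioned example, triangulate a square with edge lengths $\simeq1$ and angles bounded below. Measure all edge lengths, and possibly other local quantities invariant under rigid motions. Let $\tilde v$ be the piecewise linear interpolant of $v$. On each triangle the three linearized length changes control $\nabla\tilde v+\nabla\tilde v\tr$. Korn's inequality on the square \cite{Ciarlet} states that, for some infinitesimal rigid motion $\xi$,
\[
\int\|\nabla(\tilde v-\xi)\|^2+D^{-2}\int\|\tilde v-\xi\|^2\le C\int\|\nabla\tilde v+\nabla\tilde v\tr\|^2 .
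\]
If $v\perp\calT(x^*)$, then $\|\xi\|\le\|v-\xi\|$ and $\|\Delta\xi\|\le C\|\xi\|/D$. So this free network satisfies \eqref{korn} with $\Lambda$ independent of $n$, while the smallest nonzero eigenvalue of $A_*$ is of order $1/n$.
\end{remark}

Our hypotheses on the data and the parameters are
\begin{equation}\label{hyp}
\begin{gathered}
t:=\|x^0-x^*\|_\infty\le c_0D^{1-d/2},\qquad \sigma\le c_0,\\
\mu_{\min}\le c_0D^{-2},\qquad \ell_k\ge C_0\kappa_k(1+|\log\mu_k|),
\end{gathered}
\end{equation}
where $c_0\le1/2$ and $C_0\ge2$ will depend only on $d$ and $\Lambda$. For $d=2$ both $\|x^0-x^*\|$ and $\|R(x^*)\|$ may be of order $\sqrt n$. The analysis splits at $k_0=\lceil\log_2(\mu_0D^2)\rceil$. We have $\mu_k=2^{-k}\mu_0$ for $k\le k_0$, and $D^{-2}/2<\mu_{k_0}\le D^{-2}$.

Give each point, edge and residual a location, namely the position in $x^*$ of one of its points. Call a matrix \emph{local} if its nonzero entries join locations at distance at most $C$. By \ref{A1}, such a matrix has boundedly many nonzero entries in each row and column, so its norm is at most $C$ times its largest entry. The matrices $\Delta$, $J(x)$ and $B(x)$ are local, with bounded entries on $\Omega_{1/\Lambda}$. Put
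\[
\|v\|_\mu^2=\|J_*v\|^2+\mu\|v\|^2 .
\]

\begin{lemma}\label{lem:basic}
Let $\sigma\le\varepsilon\le1/\Lambda$ and $x=x^*+u\in\Omega_\varepsilon$.
\begin{enumerate}[i)]
\item In the free case, if $\xi_i=Z(x_i^*-x_c)+b$, then $\|\Delta\xi\|\le C\sqrt{\hat n}\|Z\|\le C\|\xi\|/D$.
\item $\|(J(x)-J_*)v\|\le C\varepsilon\|\Delta v\|$ for all $v$. Moreover, there are local matrices $Y_1,Y_2,Y_3$ with entries bounded by $C\varepsilon$ such that
\[
A(x)=A_*+\Delta\tr Y_1\Delta,\qquad \nabla^2F(x)=A_*+\Delta\tr Y_2\Delta,
\]
\[
g(x)=A_*u+\Delta\tr Y_3\Delta u .
\]
\item If $\mu\ge D^{-2}/2$, then $\|\Delta v\|\le C\|v\|_\mu$. If also $\varepsilon\le c$, then $\|v\|_M\simeq\|v\|_\mu$.
\item The exact step satisfies
\begin{equation}\label{step}
(A_*+\mu I)(u+\hat s)=\mu u+\Delta\tr f,\qquad f=-Y_3\Delta u-Y_1\Delta\hat s .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $C\hat n$ edges, and $\|\xi\|^2\ge\sum_i\|Z(x_i^*-x_c)\|^2\ge\hat nD^2\|Z\|^2/\Lambda$. This gives $i)$.

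A translation-invariant residual can be written as $r_j(x)=\tilde r_j(\Delta x)$, where $\tilde r_j$ depends only on the edges joining one point of $V_j$ to the others. Its first two derivatives are bounded by $C$. Hence $|r_j(x)|\le C\varepsilon$ and $\|\nabla\tilde r_j(\Delta x)-\nabla\tilde r_j(\Delta x^*)\|\le C\varepsilon$. Affine residuals contribute neither to $J(x)-J_*$ nor to $\sum_jr_j\nabla^2r_j$. This proves the claims on $J$, $A$ and $\nabla^2F$ in $ii)$. The claim on $g$ follows from $g(x)=\int_0^1\nabla^2F(x^*+\tau u)u\,d\tau$.

For $iii)$, let $\xi$ be the orthogonal projection of $v$ onto $\calT(x^*)$. Since $J_*\xi=0$, \eqref{korn} and $i)$ give $\|\Delta v\|\le C\|J_*v\|+C\|v\|/D$. The equivalence of norms now follows from $ii)$. Part $iv)$ is obtained by inserting $ii)$ into $M\hat s=-g(x)$.
\end{proof}

\subsection{Damped Phase}

For $z\in\R^d$ and $L\ge1$, let $W=W_{z,L}$ be the diagonal operator that multiplies an entry located at $p$ by $\exp(-\gamma\|p-z\|/L)$. The constant $\gamma\in(0,1]$ is fixed in the next lemma. If $Y$ is local with entries bounded by one, then
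\begin{equation}\label{comm}
\|W^{\pm1}YW^{\mp1}-Y\|\le C\gamma/L,
\end{equation}
with $C$ independent of $\gamma$.

In Lemmas \ref{lem:weight}--\ref{lem:sweep} we assume that $\sigma\le\varepsilon\le c$, $x=x^*+u\in\Omega_\varepsilon$, $\mu\ge D^{-2}/2$ and $L\ge\max\{1,\mu^{-1/2}\}$. We put $\beta=1/(20L\sqrt\mu)\le1/20$. By \eqref{comm} and Lemma \ref{lem:basic} $iii)$,
\begin{equation}\label{equiv}
\begin{gathered}
\|W^{\pm1}J_*W^{\mp1}a\|+\|W^{\pm1}\Delta W^{\mp1}a\|\le C\|a\|_\mu,\\
\|Wv\|_\mu\simeq\|WJ_*v\|+\sqrt\mu\|Wv\| .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:weight}
One can fix $\gamma$, depending only on $d$ and $\Lambda$, so that for all $a,b$
\begin{align*}
|a\tr(WMW^{-1}-M)b|&\le\beta\|a\|_M\|b\|_M,\\
|a\tr(WQW^{-1}-Q)b|&\le\beta\|a\|_M\|b\|_Q .
\end{align*}
\end{lemma}
\begin{proof}
We have $a\tr WMW^{-1}b=(W^{-1}JWa)\tr(WJW^{-1}b)+\mu a\tr b$. By \eqref{comm}, this differs from $a\tr Mb$ by at most
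\[
\frac{C\gamma}L\big(\|Ja\|\|b\|+\|a\|\|Jb\|\big)+\frac{C\gamma^2}{L^2}\|a\|\|b\|\le\frac{C\gamma}{L\sqrt\mu}\|a\|_M\|b\|_M .
\]
Let $b_I$ be the restriction of $b$ to a set $I$, extended by zero. Every point of $\Gamma$ has an edge leaving its block. Summing over the blocks, we get
\[
\|b_\Gamma\|^2\le\sum_I\|\Delta b_I\|^2\le C\sum_I\|b_I\|_M^2\le C\|b\|_Q^2 .
\]
Therefore
\[
|a\tr(WBW^{-1}-B)b|\le\frac{C\gamma}L\|a\|\|b_\Gamma\|\le\frac{C\gamma}{L\sqrt\mu}\|a\|_M\|b\|_Q .
\]
Since $Q=\nu(M-B)$ and $M\preceq Q$, both claims hold for small $\gamma$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $T=\mu(A_*+\mu I)^{-1}$. For all $v$ and $f$,
\begin{enumerate}[i)]
\item $\sqrt\mu\|WTv\|\le\|WTv\|_\mu\le(1-\beta)^{-1}\sqrt\mu\|Wv\|$;
\item $\|WT\Delta\tr f\|_\mu\le C\mu\|Wf\|$;
\item $\|W\hat s\|_\mu\le C\|Wu\|_\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $My=h$ and $a=Wy$, Lemma \ref{lem:weight} gives $(1-\beta)\|a\|_M^2\le a\tr Wh$. Taking $x=x^*$ and $h=\mu v$ yields $i)$. Taking $x=x^*$ and $h=\mu\Delta\tr f$ yields $ii)$, because by \eqref{equiv}
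\[
a\tr W\Delta\tr f=(W^{-1}\Delta Wa)\tr Wf\le C\|a\|_\mu\|Wf\| .
\]
For $iii)$ take $h=-J_*\tr J_*u-\Delta\tr Y_3\Delta u$. In the same way,
\[
a\tr Wh\le C\|a\|_\mu(\|WJ_*u\|+\|W\Delta u\|)\le C\|a\|_\mu\|Wu\|_\mu.\qedhere
\]
\end{proof}

The inner iterations converge in the weighted norms too, although a block may be much larger than $L$.

\begin{lemma}\label{lem:sweep}
After $\ell$ inner iterations, $\|W(y^\ell-\hat s)\|_M\le\sqrt\kappa\,e^{-\ell/(4\kappa)}\|W\hat s\|_M$.
\end{lemma}
\begin{proof}
Let $a=W(y^l-\hat s)$ and $b=W(y^{l+1}-y^l)$. Then $WQW^{-1}b=-WMW^{-1}a$, so for every $v$
\[
|v\tr(Qb+Ma)|\le\tfrac1{20}\|v\|_M(\|a\|_M+\|b\|_Q).
\]
The choice $v=b$ gives $\|b\|_Q\le\frac{21}{19}\|a\|_M$. The choice $v=a$ then gives $a\tr Qb\le-\frac{17}{19}\|a\|_M^2$. Hence
\[
\|a+b\|_Q^2\le\|a\|_Q^2-\tfrac12\|a\|_M^2\le\Big(1-\frac1{2\kappa}\Big)\|a\|_Q^2 .
\]
Iterate from $y^0=0$ and use $M\preceq Q\preceq\kappa M$.
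\end{proof}

Without weights, $I-Q^{-1}M$ is self-adjoint for the $M$-inner product and has spectrum in $[0,1-1/\kappa]$. So for every $\mu>0$
\begin{equation}\label{plain}
\|y^\ell-\hat s\|_M\le e^{-\ell/\kappa}\|\hat s\|_M .
\end{equation}

We measure errors by their largest root mean square over regions of size $L$,
\[
|v|_L=L^{-d/2}\sup_z\|W_{z,L}v\| .
\]
For $1\le L\le L'\le2D$ these norms satisfy
\begin{equation}\label{norms}
\begin{aligned}
|v|_L&\le C\|v\|_\infty, &\qquad \|v\|_\infty&\le L^{d/2}|v|_L,\\
|v|_{L'}&\le C|v|_L, & \|v\|&\le CD^{d/2}|v|_L .
\end{aligned}
\end{equation}
The first follows from \ref{A1} and the second from the definition. For the third, observe that
\[
e^{-2\gamma\|p-z\|/L'}\le CL^{-d}\int_{\R^d}e^{-2\gamma\|p-z'\|/L}e^{-2\gamma\|z'-z\|/L'}dz',
\]
as one sees by restricting the integral to $\|z'-p\|\le L$. Summing against the squared entries of $v$ gives $\|W_{z,L'}v\|^2\le C(L')^d|v|_L^2$. The fourth is the third with $L'=2D$.

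For $k\le k_0$ put $L_k=\max\{1,\mu_k^{-1/2}\}$ and
\[
[v]_k=|v|_{L_k}+\mu_k^{-1/2}|J_*v|_{L_k}\simeq\mu_k^{-1/2}L_k^{-d/2}\sup_z\|W_{z,L_k}v\|_{\mu_k}.
\]
Then
\begin{equation}\label{bracket}
[v]_{k+1}\le C[v]_k,\qquad |\Delta v|_{L_k}\le CL_k^{-1}[v]_k\le C\sqrt{\mu_k}\,[v]_k .
\end{equation}
The first bound comes from \eqref{norms}. The second comes from \eqref{equiv} if $\mu_k\le1$, and from the locality of $\Delta$ otherwise.

\begin{lemma}\label{lem:phase1}
For every sufficiently small $\varepsilon>0$ one can choose $c_0$ and $C_0$, depending only on $\varepsilon,d,\Lambda$, so that \eqref{hyp} implies
\[
[x^k-x^*]_k\le Ct\quad\text{and}\quad x^k\in\Omega_\varepsilon\qquad\text{for all }k\le k_0 .
\]
\end{lemma}
\begin{proof}
Take $c_0\le\varepsilon/2$. Put $u^k=x^k-x^*$, $a_k=[u^k]_k$, $w^k=s^k-\hat s^k$ and $T_k=\mu_k(A_*+\mu_kI)^{-1}$. Clearly $a_0\le Ct$ and $x^0\in\Omega_\varepsilon$. Let $k<k_0$ and suppose that $x^0,\dots,x^k\in\Omega_\varepsilon$. Unrolling \eqref{step} gives
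\begin{equation}\label{duhamel}
u^{k+1}=T_k\cdots T_0u^0+\sum_{j=0}^k\mu_j^{-1}T_k\cdots T_j\Delta\tr f^j+\sum_{j=0}^kT_k\cdots T_{j+1}w^j,
\end{equation}
where an empty product is the identity.

We estimate all factors with weights at the last scale, $W=W_{z,L_k}$. Lemma \ref{lem:res} applies to $T_j$ with $\beta_j\le2^{-(k-j)/2}/20$, and $\prod_{j\le k}(1-\beta_j)^{-1}\le2$. So every product of distinct factors among $T_0,\dots,T_k$ has norm at most $2$ with respect to $\|W\cdot\|$. Applying Lemma \ref{lem:res} $i)$ to the factor $T_k$, we obtain
\begin{equation}\label{prod1}
[T_k\cdots T_jv]_k\le C|v|_{L_k}\qquad(j\le k).
\end{equation}
We also have
\begin{equation}\label{prod2}
[T_k\cdots T_j\Delta\tr f]_k\le C\sqrt{\mu_k}\,|f|_{L_k}\qquad(j\le k).
\end{equation}
For $j=k$ this is Lemma \ref{lem:res} $ii)$. For $j<k$ the factors commute, so we may let $T_{k-1}$ act first. Then $\|WT_{k-1}\Delta\tr f\|\le C\sqrt{\mu_k}\|Wf\|$, and the other factors are treated as in \eqref{prod1}.

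Lemma \ref{lem:res} $iii)$ gives $[\hat s^j]_j\le Ca_j$. By \eqref{step}, \eqref{norms} and \eqref{bracket},
\[
|f^j|_{L_k}\le C|f^j|_{L_j}\le C\varepsilon\sqrt{\mu_j}\,a_j .
\]
Since $\kappa_j\le C(1+1/\mu_j)$, Lemma \ref{lem:sweep} shows that, for $C_0$ large enough,
\begin{equation}\label{inexact}
[w^j]_j\le\varepsilon\min\{\mu_j,\mu_j^{-1}\}\,a_j .
\end{equation}
Inserting these bounds into \eqref{duhamel}, and using \eqref{norms} and \eqref{bracket} again, we find
\begin{align*}
a_{k+1}&\le Ct+C\varepsilon\sum_{j=0}^k\Big(2^{-(k-j)/2}+\min\{\mu_j,\mu_j^{-1}\}\Big)a_j\\
&\le C_1t+C_1\varepsilon\max_{j\le k}a_j .
\end{align*}
Here $C_1$ depends only on $d$ and $\Lambda$, and we may assume $a_0\le C_1t$. If $C_1\varepsilon\le1/2$, induction gives $a_{k+1}\le2C_1t$. Finally,
\begin{equation}\label{strain}
\|\Delta u^{k+1}\|_\infty\le L_{k+1}^{d/2}|\Delta u^{k+1}|_{L_{k+1}}\le CtL_{k+1}^{d/2-1}\le Cc_0 .
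\end{equation}
So $x^{k+1}\in\Omega_\varepsilon$ if $c_0$ is small enough, and the induction is complete.
\end{proof}

Inequality \eqref{strain} shows why the plane is special: for $d=2$ the power of the scale $L_{k+1}$ vanishes.

\subsection{Final Phase}

Define $\|v\|_E=\|J_*v\|$ in the anchored case, and $\|v\|_E^2=\|\Delta v\|^2+D^{-2}\|v\|^2$ in the free case. In both cases $\|v\|_E\simeq\|v\|_\mu$ for $\mu=D^{-2}$. Let $\delta_k=\min_{y\in S}\|x^k-y\|_E$.

\begin{lemma}\label{lem:phase2}
Let $\sigma,\delta_k\le c$ and $0<\mu_k\le D^{-2}$, and let $\ell_k$ be as in \eqref{hyp}. Then $\|s^k\|_E\le C\|\hat s^k\|_{M_k}\le C\delta_k$ and
\[
\delta_{k+1}\le C_2(\mu_kD^2+\sigma+\delta_k)\delta_k,
\]
where $C_2$ depends only on $d$ and $\Lambda$. In the anchored case this also holds for the exact step with $\mu_k=0$.
\end{lemma}
\begin{proof}
We drop the index $k$. The assumptions hold with the same constants at every point of $S$, so we may suppose that $\delta=\|u\|_E$ with $u=x-x^*$. Lemma \ref{lem:basic} applies with $\varepsilon=\sigma+C\delta$.

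We first show that
\begin{equation}\label{kornx}
\|v\|_E\le C\|J(x)v\|\qquad\text{for }v\perp\calT(x).
\end{equation}
Let $\xi_i=Z(x_i^*-x_c)+b$ be the orthogonal projection of $v$ onto $\calT(x^*)$, with $Z=0$ and $b=0$ in the anchored case. Since $(\xi_i+Zu_i)_i\in\calT(x)$, Lemma \ref{lem:basic} $i)$ gives
\[
\|\xi\|^2=v\tr\xi\le\|v\|\|Z\|\|u\|\le C\delta\|v\|\|\xi\| .
\]
Thus $\|\xi\|_E\le C\delta\|v\|_E$. By \eqref{korn},
\[
\|v\|_E\le C\|J_*v\|+C\delta\|v\|_E\le C\|J(x)v\|+C\varepsilon\|v\|_E,
\]
and \eqref{kornx} follows.

The step $\hat s$ lies in the range of $J(x)\tr$, so it is orthogonal to $\calT(x)$. Hence
\[
c\|\hat s\|_E^2\le\|\hat s\|_M^2=-g(x)\tr\hat s\le C\delta\|\hat s\|_E .
\]
By \eqref{plain} and $C_0\ge2$,
\[
\|s-\hat s\|_E\le C(\mu D^2)^{-1/2}\|s-\hat s\|_M\le C\mu\|\hat s\|_M .
\]
This proves the first claim, and also $\|s-\hat s\|_E\le C\mu D^2\delta$.

Now write $u+\hat s=v+\xi$ with $v\perp\calT(x^*)$ and $\xi\in\calT(x^*)$, $\xi_i=Z(x_i^*-x_c)+b$. By \eqref{step}, $A_*v=-\mu\hat s+\Delta\tr f$ with $\|f\|\le C\varepsilon\delta$. Multiplying by $v\tr$ and using \eqref{korn}, we get $\|v\|_E\le C(\mu D^2+\varepsilon)\delta$. Moreover $\sqrt{\hat n}\|Z\|\le C\delta$. The point $y_i=x_c+b+e^Z(x_i^*-x_c)$ belongs to $S$, and
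\[
\|x^*+\xi-y\|_E\le C\sqrt{\hat n}\|Z\|^2\le C\delta^2 .
\]
Adding the bounds on $s-\hat s$, $v$ and $x^*+\xi-y$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A1}--\ref{A3} hold. There are $c_0,C_0>0$, depending only on $d$ and $\Lambda$, such that under \eqref{hyp} Algorithm \ref{alg} converges to a point of $S$, for every partition and every $\mu_0\ge1$. For $d=2$ the condition on the initial guess is simply $\|x^0-x^*\|_\infty\le c_0$. Moreover:
\begin{enumerate}[i)]
\item $\|R(x^k)-R(x^*)\|\le CtD^{d/2}\sqrt{\mu_k}$ for $k\le k_0$;
\item $\delta_k\le C2^{-(k-k_0)}tD^{d/2-1}$ for $k\ge k_0$, and $\delta_k\to0$ superlinearly if $\sigma=\mu_{\min}=0$;
\item $F(x^{k+1})\le F(x^k)-c\mu_0^{-1}\|g^k\|^2$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a small $\varepsilon$. For $k\le k_0$, Lemma \ref{lem:phase1} and \eqref{norms} give $\|x^k-x^*\|_{\mu_k}\le CtD^{d/2}\sqrt{\mu_k}$. With Lemma \ref{lem:basic} $ii)$ and $iii)$ this yields $i)$. It also yields $\delta_{k_0}\le CtD^{d/2-1}\le Cc_0$.

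For $k\ge k_0$ we have $\mu_kD^2\le2^{k_0-k}+c_0$. As long as $c_0$ and $\delta_k$ are small, Lemma \ref{lem:phase2} gives
\[
\delta_{k+1}\le\tfrac12\big(1+2C_22^{k_0-k}\big)\delta_k .
\]
The product of the terms in parentheses is at most $e^{4C_2}$. So for small $c_0$ the quantity $\delta_k$ stays small, and the bound in $ii)$ follows by induction. The steps are summable, hence $x^k$ converges, and its limit lies in $S$. If $\sigma=\mu_{\min}=0$, the factor in Lemma \ref{lem:phase2} tends to zero.

In both phases the segment from $x^k$ to $x^{k+1}$ lies in the set $\Omega_\varepsilon$ centred at some point of $S$, and $\|\Delta s^k\|\le C\|\hat s^k\|_{M_k}$. Taylor's formula and Lemma \ref{lem:basic} $ii)$ give
\begin{align*}
F(x^{k+1})-F(x^k)&\le(g^k)\tr s^k+\tfrac12\|s^k\|_{M_k}^2+C\varepsilon\|\Delta s^k\|^2\\
&=\tfrac12\|s^k-\hat s^k\|_{M_k}^2-\tfrac12\|\hat s^k\|_{M_k}^2+C\varepsilon\|\Delta s^k\|^2 .
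\end{align*}
By \eqref{plain}, this is at most $-\frac14\|\hat s^k\|_{M_k}^2=-\frac14(g^k)\tr M_k^{-1}g^k$ when $\varepsilon$ is small. Since $\|M_k\|\le C\mu_0$, we obtain $iii)$.
\end{proof}

\begin{remark}\label{rem:orig}
By $iii)$, the line search of \cite{PILM} accepts every full step if its decrease parameter is at most $c/\mu_0$. The adaptive damping rule of the experiments in \cite{PILM} then reduces to line 1 of Algorithm \ref{alg}.

If $\nu=2$, as for distance measurements, the averaging can be dropped. Indeed, $\mu I\preceq M\preceq2(P+\mu I)-\mu I$, so the unaveraged iteration contracts in the $M$-norm by the factor $1-\mu/(C+\mu)$. Also $[v]_k\le C\mu_k^{-1/2}\|v\|_{M_k}\le CD^{d/2}[v]_k$. Therefore \eqref{inexact} and the consequences of \eqref{plain} used above remain valid when $\ell_k\ge C(1+1/\mu_k)(1+|\log\mu_k|+\log D)$, and so does the theorem.
\end{remark}

\subsection{Number of Inner Iterations}

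Near-separability is defined in \cite{SLM,PILM} by the smallness of $|\widehat E|$. In the plane this number controls $\kappa_k$, by a trace estimate of the kind used in domain decomposition \cite{TW}. Let $q_h$ be the largest number of points of $\Gamma$ in a square of side $h$, and put $L_k=D$ for $k>k_0$.

\begin{theorem}\label{thm:kappa}
For the triangulated square of Remark \ref{rem:ex}, assume \eqref{hyp} with $\mu_{\min}=c_0D^{-2}$. Then
\[
\kappa_k\le C+C\Big(\sum_{h=1,2,4,\dots\le L_k}\sqrt{q_h}\Big)^2\le C\big(1+|\widehat E|\log^2n\big).
\]
If the blocks are $K$ equal squares, then $\kappa_k\le CL_k\sqrt K$. In that case, with $\mu_0=1$, a total of $O(\sqrt{nK}\,\log n\,\log(1/\eta))$ inner iterations suffices to reach $\delta_k\le\eta\le1/2$.
\end{theorem}
\begin{proof}
We have $\|v\|_{Q_k}^2\le C\|v\|_{M_k}^2+C\|v_\Gamma\|^2$. Since $\mu_k\ge c_0D^{-2}$, the interpolant $\tilde v$ satisfies
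\[
\int\|\nabla\tilde v\|^2+L_k^{-2}\int\|\tilde v\|^2\le C\|v\|_{M_k}^2 .
\]
Subdivide the square dyadically, and let $v_i^h$ be the mean of $\tilde v$ over the cell of side $h$ containing $x_i^*$. In the plane, Poincar\'e's inequality bounds $\|v_i^{h/2}-v_i^h\|^2$ by $C\int\|\nabla\tilde v\|^2$ over that cell, with $C$ independent of $h$. Hence $\|(v^{h/2}-v^h)_\Gamma\|\le C\sqrt{q_h}\|v\|_{M_k}$. The same bound holds for $\|v^h_\Gamma\|$ at the coarsest level $h\simeq L_k$. At the finest level $h\simeq1$ we have $\|v-v^h\|\le C\|v\|_{M_k}$.

Summing over the levels proves the first inequality, and $q_h\le C|\widehat E|$ gives the second. For equal squares $q_h\le Ch\sqrt K$. The iteration count follows by summing the bounds on $\ell_k$ and using Theorem \ref{thm:main} $ii)$.
\end{proof}

\section{Sharpness of the Radii}\label{sec:sharp}

In this section all steps are exact, and for $\mu_k=0$ we take the GN step of minimum norm. Fix $\theta\in(0,d/2)$. Constants may now depend on $\theta$, but not on the size $N$ of the network.

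The points of $x^*$ are the lattice points $y\in\{-N,\dots,N\}^d$, and $u(y)$ denotes the displacement of $y$. Let $\partial u(y)$ be the matrix with entries $u_i(y+\ebf_j)-u_i(y)$, where $\ebf_j$ is the $j$-th unit vector. We regard it as a vector of $\R^{d^2}$. With $\partial_j^-$ the backward difference, put
\[
\Sigma[u]_{ij}=\delta_{ij}\sum_l\partial_l^-u_l-\partial_i^-u_j .
\]
Difference operators commute, so $\sum_j\partial_j^-\Sigma[u]_{ij}=0$. That is, $\partial\tr\Sigma[u]=0$ on $\mathbb Z^d$ for every $u$. We monitor the single difference $\phi(u)=u_1(\ebf_1)-u_1(0)$.

\begin{lemma}\label{lem:DG}
There are $U:\R^d\to\R^d$ and symmetric matrices $cI\preceq H(y)\preceq CI$, $y\in\mathbb Z^d$, such that $H\partial U=\Sigma[U]$, $U(0)=0$, $\phi(U)=1$, and
\[
\|U(y)\|\le C(1+\|y\|)^{1-\theta},\qquad\|U'(y)\|\le C(1+\|y\|)^{-\theta}.
\]
\end{lemma}
\begin{proof}
Let $\rho=(\rho_0^2+\|y\|^2)^{1/2}$ and $U(y)=\rho^{-\theta}y$. Then $U'=\rho^{-\theta}(I-\theta yy\tr/\rho^2)$, and the second derivatives are $O(\rho^{-\theta-1})$ uniformly in $\rho_0\ge1$. With $G=\partial U(y)$ and $\Sigma=\Sigma[U](y)$,
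\begin{align*}
\Sigma\tr G&=(\operatorname{tr}U')^2-\operatorname{tr}\big((U')^2\big)+O(\rho^{-2\theta-1})\\
&=\rho^{-2\theta}\Big((d-1)\big(d-2\theta\|y\|^2/\rho^2\big)+O(1/\rho_0)\Big).
\end{align*}
As $2\theta<d$, we can fix $\rho_0$ so that $\Sigma\tr G\ge c\rho^{-2\theta}$. Also $\|G\|,\|\Sigma\|\le C\rho^{-\theta}$. Take the BFGS update of the identity,
\[
H(y)=I-\frac{GG\tr}{G\tr G}+\frac{\Sigma\Sigma\tr}{\Sigma\tr G}.
\]
It is positive definite and maps $G$ to $\Sigma$. It is a continuous function of the pair $(\rho^\theta G,\rho^\theta\Sigma)$, which stays in a compact set of pairs with positive inner product. This gives the uniform bounds. Finally, multiply $U$ by a constant to get $\phi(U)=1$.
\end{proof}

The \emph{base network} has the residuals $H(y)^{1/2}\partial u(y)$ for $y\in\{-N,\dots,N-1\}^d$, and the coordinate observations $u(y)$ at the origin and on the boundary of the box. It has $\sigma=0$ and $D\simeq N\simeq n^{1/d}$. It satisfies \ref{A1}--\ref{A3} as an anchored network, uniformly in $N$: to obtain \eqref{korn}, sum differences along lattice lines up to the boundary. By Lemma \ref{lem:DG}, $A_*U$ vanishes except on the boundary.

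The next lemma turns one large difference along the trajectory into a failure of convergence.

\begin{lemma}\label{lem:trap}
Consider an anchored zero-residual network on this lattice that satisfies \ref{A1}--\ref{A3} and contains the observation $u(0)$. Suppose that, for given $\mu_k\ge0$ and $u^0$, some iterate has $|\phi(u^k)|\ge1/2$. Then one can add two points, with zero initial error, and $2d$ smooth residuals so that $F(x^k)\ge1/2$ for all large $k$. The new network has zero residual at $x^*$ and satisfies \ref{A1}--\ref{A3} with a constant depending only on $d$ and $\Lambda$.
\end{lemma}
\begin{proof}
Place the new points at $(\frac13,\dots,\frac13)$ and $(\frac23,\dots,\frac23)$, with displacements $u'$ and $u''$. Complete $\zeta=(u_1'-u_1'')/\sqrt2$ to orthonormal coordinates for $(u',u'')$, and add the other $2d-1$ coordinates as affine residuals.

Let $k$ be the first index with $|\phi(u^k)|\ge1/2$. Choose $b\in[1/4,1/2)$ with $|\phi(u^j)|\le b$ for $j<k$. The last residual is $h(\zeta,\phi(u))$, where $h$ is smooth and
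\[
h=\begin{cases}
\zeta&\text{near }[-\frac14,\frac14]\times[-b,b],\\
\zeta-2(1+\mu_k)&\text{near }(0,\phi(u^k)),\\
1&\text{for }\zeta\ge1 .
\end{cases}
\]
This residual is translation invariant and equals $\zeta$ on $\Omega_{1/4}$, so \ref{A2} holds. The displacements of the four points it involves are bounded by $C\|J_*u\|$, so \eqref{korn} holds.

Up to and including iteration $k$, the linear system decouples the old unknowns from the new ones. Thus $u^0,\dots,u^k$ are unchanged, $\zeta^0=\dots=\zeta^k=0$, and $\zeta^{k+1}=2$. From then on the column of the Jacobian belonging to $\zeta$ is zero. So $\zeta$ never moves again, and $h=1$.
\end{proof}

\begin{theorem}\label{thm:3d}
Let $d\ge3$.
\begin{enumerate}[i)]
\item Let $\mu_k=2^{-k}\mu_0$ with $\mu_0\ge1$, and let $\eta>0$. There is $\Lambda$ and there are arbitrarily large zero-residual networks satisfying \ref{A1}--\ref{A3}, with $D\simeq n^{1/d}$, on which some initial guess with $\|x^0-x^*\|_\infty\le D^{1-d/2+\eta}$ leads to $F(x^k)\ge1/2$ for all large $k$.
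\item There is $\Lambda$ such that, for every positive sequence $\{\mu_k\}$ and every $t>0$, some zero-residual network satisfying \ref{A1}--\ref{A3} has an initial guess with $\|x^0-x^*\|_\infty\le t$ and $F(x^k)\not\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the base network with $\theta=d/2-\alpha$, where $0<\alpha<1/2$, so that $\theta>1$. The residuals are affine, hence $u^{k+1}=\Pi u^0$ with $\Pi=T_k\cdots T_0$. Put $\tau=\sum_{j\le k}\mu_j^{-1}$. Then
\[
\|J_*\Pi\|\le\sup_{\lambda\ge0}\frac{\sqrt\lambda}{1+\tau\lambda}\le\tau^{-1/2}.
\]
Let $U_r$ be the restriction of $U$ to $\|y\|\le r$, and set $u^0=U-U_r$. We have $\|U_r\|\le Cr^{1+\alpha}$. Choosing $r=c\,\tau^{1/(2+2\alpha)}$, we obtain
\begin{equation}\label{cut}
|\phi(\Pi U_r)|\le C\|J_*\Pi U_r\|\le\tfrac14,\qquad\|u^0\|_\infty\le C\tau^{-(\theta-1)/(2+2\alpha)} .
\end{equation}
On the other hand, $U-\Pi U=\sum_{j\le k}\mu_j^{-1}T_k\cdots T_jA_*U$, and $A_*U$ is bounded and supported on the boundary. Let $L=\max_{j\le k}\max\{1,\mu_j^{-1/2}\}$, and suppose $L\le N$. Lemma \ref{lem:res} $i)$ with $W=W_{0,L}$ gives
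\begin{equation}\label{bdry}
|1-\phi(\Pi U)|\le C\tau N^{d/2}e^{-\gamma N/L}\prod_{j\le k}(1-\beta_j)^{-1},
\end{equation}
where $\beta_j=1/(20L\sqrt{\mu_j})$. If the right-hand side is at most $1/4$, then $\phi(u^{k+1})\ge1/2$ and Lemma \ref{lem:trap} applies.

For $i)$, choose $k$ with $L\simeq N^{1-\alpha}$. Then $\tau\simeq L^2$ and the product in \eqref{bdry} is at most $2$, so the right-hand side tends to zero as $N\to\infty$. By \eqref{cut},
\[
\|u^0\|_\infty\le CN^{-(d/2-1-\alpha)(1-\alpha)/(1+\alpha)},
\]
which is below $D^{1-d/2+\eta}$ for small $\alpha$ and large $N$.

For $ii)$, take $\alpha=1/4$. If $\sum_j\mu_j^{-1}<\infty$, then $\Pi$ converges to an invertible matrix as $k\to\infty$, and every $u^0\ne0$ fails. Otherwise fix $k$ so large that \eqref{cut} gives $\|u^0\|_\infty\le t$, and let $N\to\infty$ in \eqref{bdry}.
\end{proof}

\begin{theorem}\label{thm:GN}
Let $d\ge2$, and consider the GN method on anchored zero-residual networks satisfying \ref{A1}--\ref{A3}.
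\begin{enumerate}[i)]
\item If $\|x^0-x^*\|_\infty\le cD^{-d/4}$, the iterates converge quadratically to $x^*$.
\item For every $\eta>0$ there is $\Lambda$ and there are arbitrarily large such networks, with $D\simeq n^{1/d}$, on which some initial guess with $\|x^0-x^*\|_\infty\le D^{-d/4+\eta}$ leads to $F(x^k)\ge1/2$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t=\|u^0\|_\infty$. Then $x^0\in\Omega_{2t}$ and $\delta_0\le CtD^{d/2}$. Identity \eqref{step} with $\mu=0$ gives $\delta_1\le C\|f\|\le Ct(\delta_0+\delta_1)$. So $\delta_1\le Ct^2D^{d/2}$, and $i)$ follows from Lemma \ref{lem:phase2}.

For $ii)$, start from the base network. Let $v(y)=\chi(y/N)U(y)$, where $\chi$ is smooth, equal to $1$ on the ball of radius $1/4$, and zero outside the ball of radius $1/2$. The field $f=H\partial v-\Sigma[v]$ vanishes for $\|y\|\le N/4-1$. By Lemma \ref{lem:DG}, $\|f\|_\infty\le Ct^2$ with $t=N^{-\theta/2}$. Since $v$ vanishes at the origin and near the boundary, $A_*v=\partial\tr f$.

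Let $\psi$ be smooth, zero on $[-\frac12,\frac12]$ and equal to $1$ outside $[-1,1]$. Replace the residuals $H(y)^{1/2}\partial u(y)$ by
\[
H(y)^{1/2}\partial u(y)-\psi\big((\partial u(y))_{11}/t\big)\,H(y)^{-1/2}f(y).
\]
Their first and second derivatives are bounded uniformly in $N$, and $R(x^*)$ and $J_*$ are unchanged. Start from $u^0(y)=(-1)^{y_1}t\,\ebf_1$. Every argument of $\psi$ equals $\pm2$, so $J(x^0)=J_*$ and $g(x^0)=A_*u^0-\partial\tr f$. Hence $u^1=v$ and $\phi(u^1)=1$. Apply Lemma \ref{lem:trap} and take $\theta$ close to $d/2$.
\end{proof}

\section{Conclusion}

On a uniformly rigid planar network, LM with halved damping tolerates a fixed error at every point, however large the network is. The same holds for PILM with enough averaged inner iterations, and on triangulations their number is controlled by the number of coupling residuals. Without damping, or in three dimensions, the worst-case tolerance decays as a power of $n$, and we determined these powers.

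We have not tried to compute the constants, so the results describe how the radius scales and do not certify a particular run. Two questions remain open. Our bound on $\ell_k$ grows as $\mu_k$ decreases, and we do not know whether the planar radius survives with a fixed number of inner iterations, as used in the experiments of \cite{PILM}. Also, the counterexamples use general local residuals, and networks built only from distances and angles might admit larger radii.

\end{document}
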